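\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cl}{\operatorname{C}_l}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Kd}{K^{\mathrm{det}}}
\newcommand{\Kr}{K^{\mathrm{ran}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Faithfulness at a Fixed Radius: Optimal Explanations of
Classifiers over Continuous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feature scores are \emph{quantitatively faithful} if they predict how a
classifier responds to changes of its input. Potyka, Yin and Toni showed that,
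for differentiable classifiers and infinitesimal changes, the gradient alone
has this property. We remove both restrictions. We call scores
\emph{$K$-faithful} if their worst error on a given ball is at most $K$ times
that of the best scores, and we determine the least $K$ that a method can
guarantee when it inspects a classifier with $k$ features at $N$ points. As
$k\to\infty$ with $\ln N=o(k)$, the optimum is asymptotic to
$\sqrt{k/(2\ln(N/k))}$ for deterministic methods if $N/k\to\infty$, and to
$\sqrt{k/(2\ln N)}$ for randomized methods if $N/(k\ln k)\to\infty$. For all
$N\ge k$, the randomized optimum has order $1+k/\sqrt N+\sqrt{k/\ln N}$. Our
methods read only outputs of the classifier, while our lower bounds allow
access to all derivatives. The deterministic bound halves the known guarantee
for minimax fitting, and for nearly linear budgets the randomized bound beats
every deterministic method by an unbounded factor. The characterization of the
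gradient is recovered as the radius tends to zero.
\end{abstract}

\section{Introduction}

People affected by the decision of a black-box model often want to know what
would have happened under somewhat different circumstances. Attribution methods
such as Gradient-scoring \cite{baehrens}, LIME \cite{lime} and SHAP \cite{shap}
answer with one score per feature. Such an answer is useful only if it is
\emph{faithful} to the model.

Potyka, Yin and Toni \cite{pyt} made this requirement precise for continuous
data. They call scores quantitatively faithful if the induced linear prediction
of the effect of a change $h$ has error $o(\|h\|)$. Their main result is that,
for a differentiable classifier, the gradient has this property and all other
scores give an inferior approximation. This settles the limit $h\to0$. However,
a loan applicant is interested in changes of a definite size, and for those the
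gradient can be arbitrarily worse than other scores (Example~\ref{ex:grad}).
Moreover, many classifiers are not differentiable. We therefore consider two
requirements:
\begin{description}
\item[Relative Faithfulness:] On a ball of prescribed radius, the worst error
of the scores should be at most $K$ times the worst error of any other scores.
\item[Limited Budget:] The method should inspect the classifier at no more than
$N$ points.
\end{description}
The first requirement extends the one in \cite{pyt}. For every fixed $K$, it
forces the scores to converge to the gradient, if there is one, as the radius
shrinks (Proposition~\ref{prop:limit}). The question of which method
approximates the classifier best now becomes the question of the least
attainable $K$.

Our main result (Theorem~\ref{thm:main}) answers it. For $k$ features and the
ranges of $N$ given there, the optimal factors for deterministic and randomized
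methods are
\[
\Kd\sim\sqrt{\frac{k}{2\ln(N/k)}}
\qquad\text{and}\qquad
\Kr\sim\sqrt{\frac{k}{2\ln N}} .
\]
We also find the order of $\Kr$ for all $N\ge k$. In particular, $k\ln^2k$
randomized queries achieve a factor for which deterministic methods need
$k^{2-o(1)}$ queries, even if every query returns a gradient. We first prove
the lower bounds (Propositions~\ref{prop:hide} and~\ref{prop:noise}) and then
construct methods that attain them (Propositions~\ref{prop:ran}
and~\ref{prop:det}).

\section{Related Work}

Faithfulness on a neighbourhood is usually measured on average. Yeh et al.\
\cite{yeh} minimize a mean squared error, and Han et al.\ \cite{han} describe
many attribution methods as local approximations under different losses and
distributions. An average over random changes says little about a change that a
user selects on purpose, so we use the worst case. Bilodeau et al.\
\cite{bilodeau} showed that methods like SHAP can be uninformative about
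behaviour on a neighbourhood, and suggested querying the model directly. We
determine how faithful the scores obtained by querying can be.

The closest quantitative results come from uniform approximation. For an
arbitrary $k$-dimensional space of functions, a factor $O(\sqrt k)$ is
attainable from $O(k\ln\ln k)$ values \cite{wy}, and indeed from $2k$ values
\cite{kpuu}. For linear functions on the Boolean cube, $O(k)$ queries give
$O(\sqrt k)$ \cite{fft}, and polynomially many queries can gain at most a
logarithmic factor \cite{cddk}. Factors below $\sqrt k$ come from minimax
fitting. If the maximum of every function in the space is at most $\gamma$
times its maximum on the sample (in absolute value), the minimax fit has factor
$1+2\gamma$; see \cite{kkt} and \cite[Remark~19]{kpuu}. For linear functions on
a ball, the best $\gamma$ has order $\sqrt{k/\ln(N/k)}$, by results on
approximating balls by polytopes \cite{gluskin,kochol}. This is the best
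earlier guarantee for our problem that we know of.

Thus the \emph{order} of $\Kd$ follows from known results. What is new is its
exact asymptotic value, which is half of the guarantee $1+2\gamma$, and the
behaviour of $\Kr$, which is of smaller order when $N/k\to\infty$ and
$N=k^{1+o(1)}$.

Several of our tools are borrowed. Hiding a direction from all queries, as in
Proposition~\ref{prop:hide}, is a standard argument
\cite{brieden,cddk,risteski}; see \cite{maln} for related limits on noisy
optimization over balls. The use of \v{S}id\'ak's inequality there follows
Gluskin \cite{gluskin}. Proposition~\ref{prop:noise} adapts the proof of the
van Trees inequality \cite{gill}. Our randomized method uses the Gaussian
gradient estimator of \cite{nesterov}, whose mean is a SmoothGrad score
\cite{smoothgrad} up to scaling. Its new ingredient is a cheap search for the
rare locations at which this score is informative. Our deterministic method
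uses weight halving \cite{lw} and selection from imprecise comparisons
\cite{ajtai}. Its new ingredient is Proposition~\ref{prop:conc}.

\section{Preliminaries}

We consider $k\ge2$ real features and fix a label $l$. A classifier is given by
a Borel function $\Cl:\R^k\to[0,1]$, the probability of that label. We write
$\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_k$ for the standard basis.
For an input $x$, a radius $r>0$ and a score vector $s\in\R^k$, let
\[
\err_r(s)=\sup_{\|h\|\le r}\bigl|\Cl(x+h)-\Cl(x)-\ip sh\bigr|,
\qquad \opt_r=\min_s\err_r(s).
\]
The triangle inequality gives, for all $s,a\in\R^k$,
\begin{equation}\label{eq:tri}
\bigl|\err_r(s)-r\|s-a\|\bigr|\le\err_r(a).
\end{equation}
In particular, the convex function $\err_r$ is coercive and attains its
minimum.

We use the following standard facts. Here $Z,Z'$ are standard normal, $g$ is a
standard Gaussian vector in $\R^k$, $t>0$ and $0<\varepsilon<1$.
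\begin{enumerate}
\item[(F1)] $\Prob(|Z|\ge t)\le e^{-t^2/2}$,
$\Prob(\|g\|\le(1-\varepsilon)\sqrt k)\le e^{-\varepsilon^2k}$ and
$\Prob(\|g\|\ge(1+\varepsilon)\sqrt k)\le e^{-\varepsilon^2k/2}$. If $u$ is
uniform on the unit sphere, then $\Prob(|\ip u{e_1}|\ge t)\le2e^{-kt^2/2}$.
\item[(F2)] (\v{S}id\'ak \cite{sidak}.) For any $h_1,\dots,h_n\in\R^k$,
\[
\Prob\bigl(\max_j|\ip g{h_j}|\le t\bigr)\ge\prod_j\Prob(|\ip g{h_j}|\le t).
\]
\item[(F3)] (Bernstein; see \cite[Sections 2.7--2.8]{vershynin}.) Let
$|X|\le(|Z|+1)|Z'|$, where $Z,Z'$ may be dependent. The mean of $n$ independent
copies of $X$ differs from $\E X$ by more than $t$ with probability at most
$2\exp(-c_0n\min\{t,t^2\})$, where $c_0>0$ is an absolute constant.
\end{enumerate}

\section{Quantitative Faithfulness at a Fixed Radius}

\subsection{Relative Faithfulness}

No scores describe a strongly non-linear classifier accurately on a whole ball.
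We therefore compare scores with the best ones available.

\begin{definition}[Relative Faithfulness]
A score vector $s$ is \emph{$K$-faithful at radius $r$} if
$\err_r(s)\le K\opt_r$.
\end{definition}

\begin{definition}[Optimal Factors]
A \emph{method with budget $N$} receives $x$ and $r$, queries at most $N$
points of $\R^k$, and returns a score vector. A query reveals the value of
$\Cl$ and all partial derivatives, of every order, that exist at the point. The
query at $x$ is free. Each decision is a measurable function of the earlier
answers and, for a randomized method, of a random seed.

A deterministic method is \emph{$K$-faithful} if its output is $K$-faithful for
every classifier. A randomized method is \emph{$K$-faithful} if, for every
classifier, its output is $K$-faithful with probability at least $2/3$. The
infima of the attainable $K$ are denoted by $\Kd(k,N)$ and $\Kr(k,N)$.
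\end{definition}

By translation and rescaling, these numbers do not depend on $x$ or $r$. They
are non-increasing in $N$, and $1\le\Kr\le\Kd$.

\subsection{Faithfulness and Gradients}

We first check that the theory of \cite{pyt} is the limiting case $r\to0$.

\begin{proposition}\label{prop:limit}
Let $K\ge1$, and for each $r>0$ let $s_r$ be $K$-faithful at radius $r$. Then
$\Cl$ is differentiable at $x$ if and only if $\opt_r=o(r)$ and $s_r$ converges
as $r\to0$. In this case $s_r\to\nabla\Cl(x)$, and for every $s\in\R^k$,
\[
\lim_{r\to0}\err_r(s)/r=\|s-\nabla\Cl(x)\|.
\]
\end{proposition}
\begin{proof}
Differentiability with gradient $a$ means that $\err_r(a)=o(r)$. If this holds,
then $\opt_r=o(r)$, and \eqref{eq:tri} gives
$r\|s_r-a\|\le(K+1)\err_r(a)=o(r)$. Dividing \eqref{eq:tri} by $r$ gives the
displayed limit. Conversely, if $\opt_r=o(r)$ and $s_r\to a$, then
$\err_r(a)\le K\opt_r+r\|s_r-a\|=o(r)$.
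\end{proof}

Hence only the gradient has error $o(r)$, which is Proposition~4 of \cite{pyt}.
Also, $\err_r(\nabla\Cl(x))/\err_r(s)\to0$ for every other $s$, which is their
Proposition~5 with errors maximized over the ball. The maximization is needed:
if $\Cl(x+h)=(1-\cos h_2)/2$, then the gradient $0$ and the vector $e_1$ make
the same non-zero error at $h=te_2$ for all small $t\neq0$.

At a fixed radius, the gradient loses its advantage.

\begin{example}\label{ex:grad}
Let $x=0$, $r=1$ and $0<\delta\le1/4$. Consider a classifier that equals
$\frac12+\frac14(h_1-2\delta\sin(h_1/\delta))$ on the unit ball. The scores
$e_1/4$ have error at most $\delta/2$. The gradient is $-e_1/4$, and its error
is at least $(1-\delta)/2$ by \eqref{eq:tri}. So Gradient-scoring is not
$K$-faithful for any $K$.
\end{example}

\begin{example}\label{ex:fd}
The finite differences $s_i=(\Cl(x+re_i)-\Cl(x))/r$ use $k$ queries. If $a$
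minimizes $\err_r$, then $|s_i-a_i|\le\opt_r/r$ for each $i$. Therefore
$\|s-a\|\le\sqrt k\opt_r/r$, and $s$ is $(1+\sqrt k)$-faithful.
\end{example}

\subsection{Feasibility of Faithfulness}

From now on we normalize $r=\sqrt k$ and write
\[
B=\{h:\|h\|\le\sqrt k\},\qquad f(h)=\Cl(x+h)-\Cl(x).
\]
For lower bounds we may use any uniformly bounded family of functions $f$ with
$f(0)=0$, because $\frac12+\lambda f$ is a classifier for a common $\lambda>0$.
By \eqref{eq:tri}, a $K$-faithful $s$ satisfies
\begin{equation}\label{eq:low}
\sqrt k\,\|s-a\|\le(K+1)\err_r(a)\qquad\text{for all }a\in\R^k.
\end{equation}
All functions constructed in this subsection are infinitely differentiable. The
first obstacle to faithfulness is that a classifier can look constant at every
query and still have a trend.

\begin{proposition}\label{prop:hide}
For $N\ge k$ and $0<\delta<1$,
\[
\Kr(k,N)+1\ge\sqrt{\frac{k}{2\ln(20N)}},\qquad
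\Kd(k,N)+1\ge\frac{(1-\delta)\sqrt k}{\sqrt{2\ln(3N/(\delta^2k))}} .
\]
\end{proposition}
\begin{proof}
Fix $\varepsilon\in(0,1)$. Let $\psi:\R\to\R$ be smooth, with $\psi=0$ on
$[-1,1]$ and $|\psi(t)-t|\le1+\varepsilon$ for all $t$. Let
$\chi:\R^k\to[0,1]$ be smooth, equal to $1$ on $B$ and supported in
$(1+\varepsilon)B$. For $\|a\|\le1$ put $f_a(h)=\psi(\ip ah)\chi(h)$. For this
function $\err_r(a)\le1+\varepsilon$. Its value and all its derivatives vanish
wherever $|\ip ah|\le1$.

Consider a $K$-faithful randomized method. Fix its seed, run it on $f=0$, and
call the output $s$. Draw $a$ uniformly from the sphere of radius
$\sigma=(1+\varepsilon)^{-1}(2\ln(20N))^{-1/2}$. By (F1), each query
$h\in(1+\varepsilon)B$ of this run has $|\ip ah|>1$ with probability at most
$1/(10N)$. So the run on $f_a$ also returns $s$ with probability at least
$9/10$. With probability at least $1/2$ we have $\ip sa\le0$, and hence
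$\|s-a\|\ge\sigma$. Averaging over the seed, we find an $a$ for which the
output on $f_a$ is at distance at least $\sigma$ from $a$ with probability at
least $2/5>1/3$. Now \eqref{eq:low} gives
$(K+1)(1+\varepsilon)\ge\sqrt k\sigma$. Let $\varepsilon\to0$.

For a deterministic method, again run it on $f=0$, with output $s$. Choose
$\chi$ to vanish near the queries outside $B$. Define $t>1$ by
$e^{-t^2/2}=\delta^2k/(3N)$. By (F1) and (F2), a standard Gaussian $g$
satisfies $|\ip gh|\le t\sqrt k$ at all queries $h\in B$ with probability at
least
\[
(1-e^{-t^2/2})^N\ge e^{-2\delta^2k/3}>e^{-\delta^2k}.
\]
By (F1), some such $g$ has $\|g\|>(1-\delta)\sqrt k$. Put $\sigma=(1-\delta)/t$
and $a=\pm\sigma g/\|g\|$, with the sign chosen so that $\ip sa\le0$. Then
$|\ip ah|\le1$ at all queries in $B$, so the method returns $s$ on $f_a$. Since
$\|s-a\|\ge\sigma$, we conclude as before.
\end{proof}

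The second obstacle is that small fluctuations of the classifier can act like
statistical noise. For randomized methods, it dominates when $N$ is below
$k\ln k$.

\begin{proposition}\label{prop:noise}
For $N\ge k$, we have $\Kr(k,N)+1\ge(k-1)/(40\sqrt N)$.
\end{proposition}
\begin{proof}
\emph{A random classifier.} Let $q(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and $q=0$
elsewhere. This is a continuously differentiable probability density with
$\int q'=0$ and $\int_{-1}^1(q')^2/q=\pi^2$. Choose $a$ so that the variables
$\sqrt Na_i$ are independent with density $q$. Then $\|a\|\le1$.

Let $\delta=1/(2\sqrt k)$, and call $p\in\delta\mathbb Z^k$ \emph{active} if
$0<\|p\|\le2\sqrt k$. For active $p$ put $Y(p)=\ip ap+\xi_p$, with independent
noises $\xi_p$ of density $q$. Put $Y(p)=0$ for the other lattice points. Draw
$t$ uniformly from $[1/4,3/4]$, and define the rounding $p_t(h)$ by
$p_t(h)_i=\delta\lfloor h_i/\delta+t\rfloor$. Let $f$ be the convolution of
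$Y\circ p_t$ with a smooth probability density supported in
$[-\eta\delta,\eta\delta]^k$, where $\eta=(24kN(k+1)^N)^{-1}$.

These functions are uniformly bounded and vanish near $0$. For $h\in B$, the
value $f(h)$ is an average of values $Y(p)$ with $\|p-h\|\le1$, and each such
$p$ is active or zero. Hence $\err_r(a)\le2$. By \eqref{eq:low}, a $K$-faithful
method outputs a point within $\varrho=2(K+1)/\sqrt k$ of $a$ with probability
at least $2/3$.

\emph{Removing the derivatives.} In the \emph{ideal run}, a query $h$ is
answered with the value $Y(p_t(h))$ and zero derivatives. Fix $a$, the noises
and the seed. For fixed $h$, the point $p_t(h)$ takes at most $k+1$ values as
$t$ varies. So the ideal runs for all $t$ together query at most $N(k+1)^N$
points. For each of these points, the probability that some $h_i/\delta+t$ lies
within $\eta$ of an integer is at most $4k\eta$. If this does not happen, $f$
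is constant near $h$ with value $Y(p_t(h))$. The real and ideal runs therefore
agree with probability at least $5/6$. Consequently, we can fix $t$ and the
seed so that the output $s$ of the ideal run satisfies
$\Prob(\|s-a\|\le\varrho)\ge1/2$.

\emph{An information bound.} List the distinct active points met by the ideal
run, in order, as $p_1,p_2,\dots$, with values $Y_1,Y_2,\dots$. Pad the list to
length $N$ with $p_j=0$ and fresh noise as $Y_j$. Then $p_j$ is a function of
$Y_1,\dots,Y_{j-1}$, and $s$ is a function of $Y_1,\dots,Y_N$. The joint
density of $a$ and the $Y_j$ is
\[
\prod_{i=1}^k\sqrt N\,q(\sqrt Na_i)\ \prod_{j=1}^Nq(Y_j-\ip a{p_j}).
\]
Its logarithmic gradient with respect to $a$ is
\[
S=\sqrt N\sum_i\frac{q'}{q}(\sqrt Na_i)\,e_i
-\sum_j\frac{q'}{q}(Y_j-\ip a{p_j})\,p_j .
\]
Given $a$ and the earlier values, $Y_j-\ip a{p_j}$ has density $q$. So the
summands are orthogonal in $L^2$, and $\E\|S\|^2\le\pi^2kN+4\pi^2kN$.

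The vector field $V(z)=z/\sqrt{\|z\|^2+\varrho^2}$ satisfies $\|V\|\le1$ and
$\operatorname{div}V(z)\ge(k-1)/\sqrt{\|z\|^2+\varrho^2}$. The joint density is
continuously differentiable and compactly supported in $a$. Integration by
parts in $a$ thus gives
\[
\frac{k-1}{2\sqrt2\,\varrho}\le\E\operatorname{div}V(a-s)
=-\E\ip{V(a-s)}S\le\pi\sqrt{5kN}.
\]
Substituting $\varrho$ and using $4\pi\sqrt{10}<40$ proves the claim.
\end{proof}

\subsection{Summary}

Relative faithfulness singles out the gradient in the limit, but at a fixed
radius the gradient has no guarantee. Finite differences guarantee the factor
$1+\sqrt k$. Propositions~\ref{prop:hide} and~\ref{prop:noise} limit how much a
larger budget can help, even with access to derivatives. We show next that
these limits are attained without derivatives.

\section{Optimal Faithfulness}

Throughout this section, $a$ minimizes $\err_r$ and $\Delta=\opt_r$. Neither is
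known to the method. We have $|f(h)-\ip ah|\le\Delta$ on $B$, and by
\eqref{eq:tri},
\begin{equation}\label{eq:up}
\|s-a\|\le\tau\Delta\quad\Longrightarrow\quad
s\text{ is $(1+\tau\sqrt k)$-faithful}.
\end{equation}

\subsection{Randomized Scoring}

Suppose that the current scores $s$ are far from $a$. Then the residual
$f-\ip s\cdot$ has to rise somewhere along every long line in direction $a-s$.
At such a place its smoothed gradient correlates with $a-s$. These places may
be rare, and estimating a gradient costs about $k$ queries. However, a
polylogarithmic number of queries suffices to \emph{recognize} such a place,
because one further query measures the correlation of a crude estimate with
$a-s$.

Fix $\varepsilon\in(0,1/2]$ and put
\[
\Lambda=\ln N,\quad m=\lceil\Lambda^6\rceil,\quad
M=\lceil N^{1-\varepsilon}\rceil,\quad
T=\lfloor\min\{N/(8k),\Lambda^2\}\rfloor .
\]
For the current scores $s$, let $\varphi(h)=f(h)-\ip sh$ and define
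\begin{align*}
G_n(y)&=\frac1{2n}\sum_{i=1}^n
\bigl[\varphi((1-\varepsilon)y+\varepsilon g_i)
-\varphi((1-\varepsilon)y-\varepsilon g_i)\bigr]g_i,\\
D(v)&=\frac{\|v\|}{\sqrt k}\,\varphi\Bigl(\frac{\sqrt k\,v}{\|v\|}\Bigr),
\qquad D(0)=0 .
\end{align*}
Every evaluation of $G_n$ uses fresh independent standard Gaussian vectors
$g_i$.

\begin{definition}[Search-scoring]
Start with the finite differences $s$ of Example~\ref{ex:fd}, and repeat the
following round $T$ times.
\begin{enumerate}
\item Draw independent standard Gaussian vectors $y_1,\dots,y_M$ and compute
$v_j=G_m(y_j)$.
\item Let $y^*=y_j$ for the first index $j$ that maximizes $D(v_j)$.
\item Compute $v=G_k(y^*)$. If $v\ne0$, replace $s$ by $s+D(v)v/\|v\|^2$.
\end{enumerate}
Return $s$. If a query would fall outside $B$, stop and return the current $s$.
\end{definition}

\begin{proposition}\label{prop:ran}
There are constants $A_\varepsilon$ and $k_\varepsilon$ such that the following
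holds for $k\ge k_\varepsilon$ and $8k\le N\le\exp(k^{1/6})$. Search-scoring
uses at most $N$ values of $f$, and with probability at least $1-1/N$ its
output satisfies
\[
\|s-a\|\le\Delta\max\Bigl\{\frac{(1-\varepsilon)^{-4}}{\sqrt{2\ln N}},\
A_\varepsilon\sqrt{k/N}\Bigr\}.
\]
\end{proposition}
\begin{proof}
We take $k$ large in terms of $\varepsilon$, and note that
$\ln k\le\Lambda\le k^{1/6}$ and $m\le k$. The number of queries is at most
\[
k+T(2k+1)+TM(2m+1)\le N/2+\Lambda^2M(2m+1)\le N.
\]
If $\Delta=0$, then $s=a$ throughout. Otherwise we may assume $\Delta=1$, since
the method commutes with multiplying $f$ by a positive number.

For the analysis, redefine $f(h)=\ip ah$ outside $B$ and never stop early. Then
$\xi=f-\ip a\cdot$ satisfies $|\xi|\le1$ on $\R^k$. For each fixed $j$, a point
$(1-\varepsilon)y_j\pm\varepsilon g_i$ is Gaussian with covariance
$((1-\varepsilon)^2+\varepsilon^2)I\preceq(1-\varepsilon)I$. By (F1), it lies
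outside $B$ with probability at most $e^{-\varepsilon^2k/8}$. A union bound
over the queries and the $M$ possible choices of $y^*$ shows that the modified
run differs from the real one with probability at most
$NMe^{-\varepsilon^2k/8}$.

\emph{The update.} Write $b=a-s$ and $\sigma=\|b\|$, so that
$\varphi=\ip b\cdot+\xi$. For all $v$,
\begin{equation}\label{eq:probe}
|D(v)-\ip bv|\le\|v\|/\sqrt k .
\end{equation}
An update replaces the component of $b$ along $v$ by one of length at most
$1/\sqrt k$. Hence
\begin{equation}\label{eq:update}
\sigma_{\mathrm{new}}^2\le\sigma^2-\ip bv^2/\|v\|^2+1/k .
\end{equation}
Initially $\sigma\le1$ by Example~\ref{ex:fd}. Since $T\le k$, we always have
$\sigma\le2$.

Put $R=(1-\varepsilon)\sqrt{2\Lambda}$ and $\sigma_0=1/((1-\varepsilon)^2R)$,
so that $\sigma_0^2\ge1/(2\Lambda)$. Condition on the history before a round
that starts with $\sigma\ge\sigma_0$, and let $u=b/\sigma$.

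\emph{An informative place is drawn.} The function
$\Xi(p)=\E\,\xi(p+\varepsilon g)$ is smooth, with $|\Xi|\le1$ and
$\varepsilon\nabla\Xi(p)=\E[\xi(p+\varepsilon g)g]$. The last vector has norm
at most $1$. For fixed $y$, it follows that
\[
w(y):=\E\,G_n(y)=\varepsilon b+\varepsilon\nabla\Xi((1-\varepsilon)y),
\qquad\|w(y)\|\le2 .
\]
For every $y'\perp u$, the fundamental theorem of calculus gives
\[
\frac1{2R}\int_{-R}^R\ip u{w(y'+tu)}\,dt
\ge\varepsilon\sigma-\frac{\varepsilon}{(1-\varepsilon)R}
\ge\varepsilon^2\sigma .
\]
The integrand is at most $2$. It is therefore at least $\varepsilon^2\sigma/2$
on a subset of $[-R,R]$ of length at least
$R\varepsilon^2\sigma/2\ge\varepsilon^2/2$. So a standard Gaussian $y$
satisfies
\begin{equation}\label{eq:good}
\ip b{w(y)}\ge\varepsilon^2\sigma^2/2
\end{equation}
with probability at least
$\frac{\varepsilon^2}{6}e^{-R^2/2}\ge\frac{\varepsilon^2}{6}N^{-1+3\varepsilon/2}$.
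Some $y_j$ satisfies \eqref{eq:good}, except with probability at most
$\exp(-\varepsilon^2N^{\varepsilon/2}/6)$.

\emph{It is recognized.} Let $\theta=\Lambda^{-2}$. For a unit vector $e$ and
fixed $y$, the number $\ip e{G_n(y)}$ is the mean of $n$ independent copies of
a variable bounded in absolute value by $(|\ip ug|+1)|\ip eg|$. By (F3), except
with probability at most $2(M+1)(k+1)e^{-c_0\Lambda^2}$, we have
\[
|\ip e{v_j-w(y_j)}|\le\theta\quad\text{and}\quad|\ip e{v-w(y^*)}|\le\theta
\]
for all $j$ and all $e\in\{u,e_1,\dots,e_k\}$. For $v$ we have conditioned on
$y^*$ and used that its samples are fresh. On this event
$\|v_j\|\le2+\sqrt k\theta$, and \eqref{eq:probe} yields
\[
|D(v_j)-\ip b{w(y_j)}|\le2/\sqrt k+\theta+\sigma\theta\le5\theta .
\]
If some $y_j$ satisfies \eqref{eq:good}, the choice of $y^*$ now gives
\[
\ip bv\ge\ip b{w(y^*)}-2\theta\ge\varepsilon^2\sigma^2/2-12\theta
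\ge\varepsilon^2\sigma^2/4 .
\]

\emph{Progress.} Take a $1/2$-net of the unit sphere with at most $5^k$ points.
The norm of a vector is at most twice its largest inner product with a net
point. Applying (F3) on the net, with $n=k$ and $t$ a large absolute constant,
we get $\|v\|\le A$ for an absolute constant $A$, except with probability at
most $e^{-k}$. Let $\kappa=\varepsilon^4/(32A^2)$. Since
$\sigma^4\ge k^{-1/3}/4$, inequality \eqref{eq:update} gives
\[
\sigma_{\mathrm{new}}^2\le\sigma^2-2\kappa\sigma^4+1/k
\le\sigma^2-\kappa\sigma^4,
\qquad\text{so}\qquad
\sigma_{\mathrm{new}}^{-2}\ge\sigma^{-2}+\kappa .
\]

The exceptional probabilities, summed over the at most $\Lambda^2$ rounds and
including that of leaving $B$, total at most $1/N$. Suppose that no exception
occurs. If some round starts with $\sigma<\sigma_0$, then by \eqref{eq:update}
the final value satisfies
\[
\sigma^2\le\sigma_0^2+\Lambda^2/k\le(1+2k^{-1/2})\sigma_0^2
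\le(1-\varepsilon)^{-2}\sigma_0^2 ,
\]
which is the first bound. Otherwise every round makes progress, and finally
$\sigma^2\le1/(\kappa T)\le(2/\kappa)\max\{8k/N,\Lambda^{-2}\}$. As
$2/(\kappa\Lambda^2)\le\sigma_0^2$, the claim holds with
$A_\varepsilon=4/\sqrt\kappa$.
\end{proof}

\subsection{Deterministic Scoring}

Our deterministic method maintains a weight on candidate scores. It repeatedly
finds either a query that discredits a share of the weight whatever the answer,
or a small ball that holds half of the weight.

Fix $\varepsilon\in(0,1/2]$. In this subsection $M$ is a real parameter, and
\emph{eventually} refers to any sequence with $k\to\infty$, $M\to\infty$ and
$\ln M=o(k)$. Put
\[
R=(1-\varepsilon)\sqrt{2\ln M},\qquad
\sigma=\frac{1+\varepsilon}{(1-\varepsilon)R},\qquad\tau=\sigma+\frac1M .
\]
Let $\mu$ be a probability measure on $Q=\{z:\|z\|\le2\}$. We say that $h\in B$
\emph{splits} $\mu$ if
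\[
\mu\{z:|\ip zh-t|>1+\varepsilon\}>1/M\qquad\text{for every }t\in\R .
\]

\begin{proposition}\label{prop:conc}
Eventually, every $\mu$ that is not split by any $h\in B$ satisfies
$\mu\{z:\|z-c\|\le\sigma\}\ge1/2$, where $c$ is the mean of $\mu$.
\end{proposition}
\begin{proof}
Let $e$ be a unit vector. Since $\sqrt ke$ does not split $\mu$, there is a
number, which we may take in $[-2,2]$, that lies within $2/\sqrt k$ of $\ip ze$
with probability at least $1-1/M$. Hence
$\E_\mu\ip{z-c}e^2\le4/k+16/M$.

Suppose that the claim fails. Let $\nu$ be $\mu$ conditioned on
$\|z-c\|>\sigma$, so that $\nu\le2\mu$, and put $u_z=(z-c)/\|z-c\|$. For every
unit vector $e$,
\[
\E_\nu\ip{u_z}e^2\le2\sigma^{-2}(4/k+16/M)=o(1).
\]
By Markov's inequality, independent $z,z'$ drawn from $\nu$ eventually satisfy
$|\ip{u_z}{u_{z'}}|\le\varepsilon$ with probability at least $1/2$.

For a standard Gaussian $g$, let $X_\pm=\nu\{z:\pm\ip{u_z}g>R\}$. If
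$|\ip{u_z}{u_{z'}}|\le\varepsilon$, then the pair $(\ip{u_z}g,-\ip{u_{z'}}g)$
has density at least $(2\pi)^{-1}\exp(-(R+1)^2/(1-\varepsilon))$ on
$[R,R+1]^2$. By Fubini's theorem,
\[
\E X_+X_-\ge\frac1{4\pi}\exp\Bigl(-\frac{(R+1)^2}{1-\varepsilon}\Bigr)
=M^{-2+2\varepsilon+o(1)} .
\]
On the other hand, suppose that $h=(1-\varepsilon)g$ lies in $B$. The points
counted by $X_\pm$ satisfy $\pm\ip{z-c}h>1+\varepsilon$, so no interval of
length $2(1+\varepsilon)$ contains values $\ip zh$ from both groups. Since $h$
does not split $\mu$, we get $\min\{X_+,X_-\}\le2/M$, and therefore
$X_+X_-\le2(X_++X_-)/M$. By (F1),
\[
\E X_+X_-\le\frac2Me^{-R^2/2}+e^{-\varepsilon^2k/2}
=M^{-2+2\varepsilon-\varepsilon^2+o(1)} .
\]
The two bounds do not depend on $\mu$ and eventually contradict each other.
\end{proof}

\begin{definition}[List Procedure]
Given access to a function $\varphi$ on $B$, start with the weight $W=1$ on $Q$
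and an empty list. Repeat the following $T=\lfloor4kM\ln(2M)\rfloor+1$ times,
where $\mu$ is the probability measure with density proportional to $W$.
\begin{enumerate}
\item If some $h\in B$ splits $\mu$, query it and halve $W(z)$ wherever
$|\varphi(h)-\ip zh|>1+\varepsilon$.
\item Otherwise, append the mean $c$ of $\mu$ to the list and halve $W(z)$
wherever $\|z-c\|\le\sigma$.
\end{enumerate}
\end{definition}

The splitting points form a relatively open subset of $B$, so we can always
take the first one in a fixed dense sequence.

\begin{proposition}\label{prop:list}
Eventually, the following statements hold.
\begin{enumerate}
\item If $\|b\|\le1$ and $|\varphi(h)-\ip bh|\le1$ at every queried $h$, then
the list contains a point within distance $\tau$ of $b$.
\item The set $H$ of points queried for $\varphi=0$ satisfies
$\|b\|\le\tau\max_{h\in H}|\ip bh|$ for all $b\in\R^k$.
\end{enumerate}
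\end{proposition}
\begin{proof}
By the definition of splitting and Proposition~\ref{prop:conc}, each step
multiplies $\int W$ by at most $1-1/(2M)$. Suppose that no listed point is
within $\tau$ of $b$, and draw $z$ uniformly from the ball of radius $1/M$
around $b$. Steps of the second kind never halve $W(z)$. A step of the first
kind halves it only if $|\ip{z-b}h|>\varepsilon$. Since
$\E\ip{z-b}h^2\le M^{-2}$, this has probability at most
$(\varepsilon M)^{-2}\le1/(4M)$. By Jensen's inequality, the final weight
satisfies $\E W(z)\ge e^{-T/(4M)}$. The small ball occupies a fraction
$(2M)^{-k}$ of $Q$, so
\[
(2M)^{-k}e^{-T/(4M)}\le e^{-T/(2M)} .
\]
This contradicts $T>4kM\ln(2M)$ and proves the first statement.

For $\varphi=0$, the weight remains an even function, so only $0$ is ever
listed. Thus $\|b\|\le1$ and $\max_H|\ip bh|\le1$ imply $\|b\|\le\tau$.
Eventually $\tau<1$, and the second statement follows by scaling $b$.
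\end{proof}

It remains to deal with the unknown $\Delta$ and to select a point of the list.

\begin{proposition}\label{prop:det}
If $k\to\infty$, $N/k\to\infty$ and $\ln N=o(k)$, then
\[
\Kd(k,N)\le(1+o(1))\sqrt{\frac k{2\ln(N/k)}} ,
\]
by a method that uses only values of $f$ on $B$.
\end{proposition}
\begin{proof}
Let $M=(N/k)^{1-\varepsilon}$.

\emph{Candidates.} Query $f$ on $H$. Let $s_0$ be the least-norm minimizer of
$\max_H|f(h)-\ip sh|$, and let $d\le\Delta$ be the minimum. By
Proposition~\ref{prop:list}, eventually
\[
\|s_0-a\|\le\tau(d+\Delta)\le\Delta .
\]
Take $s_0$ as a candidate. If $d>0$, put $\Delta_j=d(1+\varepsilon)^j$ for
$0\le j\le\lceil\ln(1/\varepsilon)/\ln(1+\varepsilon)\rceil$. For each $j$, run
the list procedure on $\varphi=(f-\ip{s_0}\cdot)/\Delta_j$, and add the
candidate $s_0+\Delta_jc$ for every listed $c$. The number of queries so far
and the number $n$ of distinct candidates are both $O_\varepsilon(kM\ln M)$.

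Some candidate lies within $(1+\varepsilon)\tau\Delta$ of $a$. Indeed, if
$d\le\varepsilon\Delta$, then $s_0$ does. Otherwise some $\Delta_j$ lies in
$[\Delta,(1+\varepsilon)\Delta]$, and Proposition~\ref{prop:list} applies to
$b=(a-s_0)/\Delta_j$.

\emph{Selection.} To compare two candidates, let $e$ be a unit vector along
their difference and query $t=f(\sqrt ke)/\sqrt k$. The candidate whose inner
product with $e$ is closer to $t$ wins, with ties broken by a fixed order. The
winner is at least as close as the loser to the point $a+(t-\ip ae)e$, which
lies within $\Delta/\sqrt k$ of $a$. So its distance from $a$ exceeds that of
the loser by at most $2\Delta/\sqrt k$.

Divide the candidates into as few groups of size at most
$\lceil M^\varepsilon\rceil$ as possible. In each group, compare all pairs and
keep a member with the most wins. This member beats every other member directly
or through one intermediary, since a member for which this failed would have
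more wins. Thus the least distance from $a$ grows by at most $4\Delta/\sqrt k$.
Repeat until one candidate remains. This takes $O_\varepsilon(1+\ln k/\ln M)$
stages and $O(nM^\varepsilon)$ queries.

The total number of queries is $O_\varepsilon(k(N/k)^{1-\varepsilon^2}\ln(N/k))$,
which is eventually at most $N$. By \eqref{eq:up}, the method is $K$-faithful
with
\[
K\le1+(1+\varepsilon)\tau\sqrt k+O_\varepsilon\Bigl(1+\frac{\ln k}{\ln M}\Bigr)
=\Bigl(\frac{(1+\varepsilon)^2}{(1-\varepsilon)^{5/2}}+o(1)\Bigr)
\sqrt{\frac k{2\ln(N/k)}} .
\]
Since $\varepsilon$ was arbitrary, the claim follows.
\end{proof}

\subsection{Characterization of the Optimal Factors}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every input and every radius, the following statements hold.
\begin{enumerate}
\item If $k\to\infty$, $N/k\to\infty$ and $\ln N=o(k)$, then
\[
\Kd(k,N)=(1+o(1))\sqrt{\frac k{2\ln(N/k)}} .
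\]
\item If $k\to\infty$, $N/(k\ln k)\to\infty$ and $\ln N=o(k)$, then
\[
\Kr(k,N)=(1+o(1))\sqrt{\frac k{2\ln N}} .
\]
\item For all $N\ge k\ge2$, with absolute implied constants,
\[
\Kr(k,N)=\Theta\Bigl(1+\frac k{\sqrt N}+\sqrt{\frac k{\ln N}}\Bigr).
\]
\end{enumerate}
The upper bounds use only values of the classifier on the ball. The lower
bounds hold even for infinitely differentiable classifiers.
\end{theorem}
\begin{proof}
The first statement follows from Proposition~\ref{prop:det} and from
Proposition~\ref{prop:hide} with arbitrarily small $\delta$.

The lower bound in the second statement is Proposition~\ref{prop:hide}. For the
upper bound, suppose first that $N\le\exp(k^{1/6})$. The assumption on $N$
implies $k/N=o(1/\ln N)$, so Proposition~\ref{prop:ran} with arbitrarily small
$\varepsilon$ and \eqref{eq:up} give the claim. If $N>\exp(k^{1/6})$, then
$\ln(N/k)\sim\ln N$, and we use $\Kr\le\Kd$.

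The lower bound in the third statement combines $\Kr\ge1$ with
Propositions~\ref{prop:hide} and~\ref{prop:noise}. For the upper bound,
Example~\ref{ex:fd} covers bounded $k$ and the range $N<8k$.
Proposition~\ref{prop:ran} with $\varepsilon=1/2$ covers
$8k\le N\le\exp(k^{1/6})$. Next, there is a $\beta>0$ such that
$\Kd\le\sqrt{k/\ln N}$ whenever $k$ is large and $k^{1/6}\le\ln N\le\beta k$.
Otherwise, counterexamples for $\beta=1/j$ with $k\ge j$ would form a sequence
contradicting Proposition~\ref{prop:det}. For $\ln N>\beta k$, monotonicity in
$N$ gives $\Kr=O(1)$.
\end{proof}

\begin{example}
Let $N=\lceil k\ln^2k\rceil$. The best deterministic factor is asymptotic to
$\sqrt{k/(4\ln\ln k)}$, and the best randomized factor to $\sqrt{k/(2\ln k)}$.
Their ratio tends to infinity. By Proposition~\ref{prop:hide}, a deterministic
method needs $k^{2-o(1)}$ queries to match the randomized factor
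asymptotically, and no polynomial budget improves its order.
\end{example}

\section{Conclusions}

We extended quantitative faithfulness from infinitesimal changes of
differentiable classifiers to changes of any prescribed size and arbitrary
classifiers. In the limit of small radii, the gradient remains the only
faithful explanation. At a fixed radius, derivatives do not improve the
asymptotic worst-case guarantee. That guarantee is governed by the number of
features, the number of queries and the use of randomness, as described by
Theorem~\ref{thm:main}.

Search-scoring needs only $O(kN)$ arithmetic operations and Gaussian samples,
whereas we claim no runtime bound for the deterministic method. The gains of
both methods are asymptotic in $k$, and we have not evaluated them empirically.
Our results leave open the leading constant of $\Kr$ for $N=O(k\ln k)$, that of
$\Kd$ for $N=O(k)$, and both constants for exponential budgets. They transfer
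to ellipsoids by a linear change of variables. Boxes, which describe a separate
tolerance for each feature, require further work.

\end{document}
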